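# Greedy metric matching with random arrivals and equal capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the greedy algorithm for online metric matching with random arrivals when the servers form $k$ lots of equal capacity $c$ and there are $n=kc$ requests. In every metric space its competitive ratio is at most $k^{O(\log k)}c^{\gamma}$, where $\gamma=e\ln 2-1\approx0.884$. The exponent is best possible: for every fixed $\zeta>0$ there are instances with $O(\log c)$ lots on which greedy pays at least $c^{\gamma-\zeta}$ times the optimum with high probability. For example, with $\Theta(\log^2 n)$ lots of equal capacity the worst-case ratio is $n^{\gamma\pm o(1)}$.

*Keywords:* Random arrival, Online transportation, Greedy algorithm, Random serial dictatorship

## 1. Introduction

In online metric matching, $n$ servers are placed in a metric space $(X,d)$ and $n$ requests are revealed one at a time. Each request must be given a free server on arrival, and pays the distance to it. In applications such as parking, the servers come in groups. We assume that there are $k$ *lots*, each a point of $X$ holding $c$ servers, and $n=kc$ requests at arbitrary points.

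The greedy algorithm sends each request to a nearest lot that is not full, breaking ties by a fixed order of the lots. It describes what selfish drivers do. Let $\mathsf{CR}(k,c)$ be the supremum, over all metric spaces and instances, of the expected cost of greedy under a uniformly random arrival order divided by the optimal cost $\mathsf{OPT}$.

Gairing and Klimm [6] proved that greedy is $n$-competitive in random order, and gave a lower bound of $n^{0.292}$. Their example has only $O(\log n)$ locations, but the capacities grow geometrically. This growth makes it likely that a displaced request finds a free server at the next location and displaces another request in turn. We ask how far their two bounds can be improved when there are few locations and all have the same capacity.

### 1.1. Our results

Let $\gamma=e\ln2-1\approx 0.8842$. We show that $\mathsf{CR}(k,c)\le k^{O(\log k)}c^\gamma$ for all $k\geq2$ and $c$ (Theorem 1). We complement this with instances of ratio $c^{\gamma-\zeta}$ that have $O_\zeta(\log c)$ lots (Theorem 2). Together, the two theorems give

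$$\mathsf{CR}(k,n/k)=n^{\gamma\pm o(1)}\qquad\text{if } k/\log n\to\infty \text{ and } \log k=o(\sqrt{\log n}).$$

In this range the linear bound of [6] can therefore be improved by a polynomial factor, but not below the exponent $\gamma$. To our knowledge, the best previous upper bound was $\min\{kc,\,2^k-1\}$, which equals $n$ here. The lower bound uses a graph metric. We do not determine the ratio on the line, or the exponent for larger $k$.

### 1.2. Related work

For adversarial orders, greedy has ratio $2^n-1$ [9]. Servers with capacities are studied as online transportation [10] and online facility assignment [1]. Harada, Itoh and Miyazaki [8] showed that, for adversarial orders, the ratio of greedy does not depend on the common capacity of the lots.

In random order, greedy coincides with random serial dictatorship. Caragiannis et al. [3] also proved the upper bound $n$ and a polynomial lower bound in that language.

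The closest work is by Charikar et al. [4], who prove two relevant results.

- Without restrictions on the locations or capacities, greedy has ratio $\Omega(n/\sqrt{\log n})$. Their instance is a pruned grid of levels and columns, in which locations have several parents, and its analysis uses deadlines.
- The probabilistic serial rule [2] has ratio $\Theta((10/9)^{k/2})$ with $k$ agents. That rule is the limit of random serial dictatorship under replication [5], so $\mathsf{CR}(k,c)$ becomes exponential in $k$ as $c\to\infty$.

Neither result determines the growth in $c$. Our lower bound uses the grid idea of [4]. The new element is a periodic grid whose weights stay bounded and whose growth rate is optimal under that constraint. In the upper bound, the comparison of two greedy runs in Step 1 is in the spirit of the hybrid argument of Gupta and Lewi [7].

## 2. Upper bound for equal capacities

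Give each request $r$ an independent uniform *stamp* $t_r\in(0,1)$, and serve the requests in decreasing order of their stamps. Time thus runs from $1$ down to $0$. *At time $\tau$* means that exactly the requests with $t_r\ge\tau$ have been served. The others are *waiting*.

**Theorem 1.** *For all $k\ge2$ and $c\ge1$, we have $\mathsf{CR}(k,c)\le k^{O(\log k)}c^{\gamma}$, with an absolute constant in the exponent of $k$.*

We use the bound of [6, Theorem 1]: with $m$ servers and $m$ requests in random order, greedy pays at most $m$ times the optimum in expectation. We also need two standard facts.

**Lemma 1.** *(i) If greedy has paid $P$ so far, the waiting requests can be matched to the free servers at cost at most $\mathsf{OPT}+P$. (ii) For every order, greedy pays at most $(2^k-1)\mathsf{OPT}$.*

**Proof.** The optimal matching and the partial greedy matching contain disjoint alternating paths that join the waiting requests to the free servers. The triangle inequality gives (i).

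For (ii), end a phase whenever a lot becomes full. Within a phase, each request pays no more than in the matching that (i) provides at the start of the phase. So each of the $k$ phases raises the cost from $P$ to at most $2P+\mathsf{OPT}$. □

We may assume $\mathsf{OPT}>0$ and $10^7k^3<c\le4^k$, since otherwise Theorem 1 follows from [6] or Lemma 1(ii). Put

$$\beta=e\ln 2,\qquad \delta=\frac{\mathsf{OPT}}c,\qquad \eta=\frac1{100k},\qquad \tau_0=\frac{10^7k^3}{c},\qquad K=10^6k^5 .$$

Fix an optimal assignment $o$ of requests to lots, and let $\omega(r)=d(r,o(r))$. For a set $S$ of lots, let $R(S)=o^{-1}(S)$, and let $u_S(\tau)$ be the number of requests of $R(S)$ waiting at time $\tau$. We write $u_x$ for $u_{\{x\}}$. The stamps are *regular* if

$$|u_x(\tau)-c\tau|\le\eta c\tau\qquad\text{for all lots $x$ and all }\tau\in[\tau_0,1].$$

**Lemma 2.** *The stamps are regular with probability at least $1-2^{-k}$.*

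**Proof.** By monotonicity of $u_x$, it suffices to have relative error at most $\eta/4$ at the points $\min\{1,\tau_0(1+\eta/4)^i\}$, $i\ge0$. There are at most $600k^2$ such points. By the Chernoff bound, a given lot fails at a given point with probability at most $2\exp(-\eta^2c\tau_0/48)\le2e^{-20k}$. Finally, $1200k^3e^{-20k}\le 2^{-k}$. □

Let $G_S$ be the run of greedy on the lots $S$ and the requests $R(S)$ alone. Let $A_S(\tau)$ be the set of lots that are not full in $G_S$ at time $\tau$. This set shrinks as $\tau$ decreases. For regular stamps and $\tau\ge\tau_0$ it is nonempty, because $G_S$ has as many free servers as waiting requests.

**Lemma 3.** *Let the stamps be regular, let $a\ge0$ be an integer, and let $|S|\le2^a$. Then $d(x,A_S(\tau))\le K^{a+1}\delta\tau^{-\beta}$ for all $x\in S$ and $\tau\in[\tau_0,1]$.*

The exponent arises as follows. Suppose that a lot at distance $D$ from a free server fills at time $E$. Its remaining requests have stamps roughly uniform on $(0,E)$, and they move to distance at most $2D$. We will see that this multiplies the total of the weights $D^\theta E^p$ by at most about $2^\theta/p$. Subject to $2^\theta=p$, the quotient $p/\theta$ is smallest at $p=e$, where it equals $\beta$. The difficulty is that the free server may itself be taken. The induction provides a centre near which some server always remains free.

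**Proof.** We use induction on $a$. The case $|S|=1$ is trivial. Let $|S|\ge2$, write $A=A_S$, and put $\rho(\tau)=K^a\delta\tau^{-\beta}$. By induction, the bound $\rho(\tau)$ holds in $G_Q$ for every $Q\subseteq S$ with $|Q|\le|S|/2$. We must prove the bound $K\rho(\tau)$ in $G_S$. Let $s(r)$ be the lot that $r$ receives in $G_S$. Times lie in $[\tau_0,1]$ unless stated otherwise.

A request $r\in R(S)$ is a *$\tau$-outlier* if $\omega(r)>\rho(\tau)$. The number $h(\tau)$ of $\tau$-outliers satisfies

$$h(\tau)\le\mathsf{OPT}/\rho(\tau)\le c\tau/K\le\eta c\tau/2. \tag{1}$$

Join two lots of $S$ if their distance is at most $3\rho(\tau)$, and call the connected components *$\tau$-clusters*. Each has diameter at most $3k\rho(\tau)$. A cluster is *small* if it has at most $|S|/2$ lots. Let $f_Q(\tau)$ be the number of free servers in $Q$ at time $\tau$ of $G_S$.

*Step 1: small clusters have few surplus servers.* We claim that every small $\tau$-cluster $Q$ satisfies

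$$f_Q(\tau)\le u_Q(\tau)+\#\{\tau\text{-outliers in }R(Q)\}. \tag{2}$$

Run $G_S$ and $G_Q$ together until time $\tau$. Let $f_x$ and $f'_x$ be the current numbers of free servers at $x$ in the two runs, and let $\Phi=\sum_{x\in Q}\max\{f_x-f'_x,0\}$. Initially $\Phi=0$. A request outside $R(Q)$ cannot increase $\Phi$, and a request in $R(Q)$ increases it by at most one.

Suppose that $r\in R(Q)$ is not a $\tau$-outlier, and that it receives $x$ in $G_Q$ and $y$ in $G_S$. If $f_x<f'_x$ before its arrival, then $\Phi$ does not increase. Otherwise $x$ is available in $G_S$, and the induction hypothesis gives

$$d(r,y)\le d(r,x)\le\omega(r)+d(o(r),A_Q(\tau))\le2\rho(\tau).$$

Hence $d(o(r),y)\le3\rho(\tau)$, and so $y\in Q$. If $y=x$, then $\Phi$ is unchanged. If $y\ne x$, then $r$ prefers $y$ to $x$, so $f'_y=0<f_y$. The term of $y$ then falls by one, and again $\Phi$ does not increase.

Thus only outliers increase $\Phi$. Since $\sum_{x\in Q}f'_x=u_Q(\tau)$ at time $\tau$, this proves (2).

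*Step 2: a centre.* Among the closed balls that are centred at a lot of $S$ and contain more than half of $S$, take one of least radius. Let $z$ be its centre, and put $D_x=d(x,z)$.

If a $\tau$-cluster is not small, then it meets this ball, and the radius of the ball is at most $3k\rho(\tau)$. All lots of that cluster then have $D_x\le6k\rho(\tau)$. Let $Q_0$ be this cluster if it exists, and the cluster of $z$ otherwise. All other clusters are small. Since $f_S(\tau)=u_S(\tau)$, inequalities (1) and (2) give $f_{Q_0}(\tau)\ge u_{Q_0}(\tau)-h(\tau)>0$. Therefore

$$d(z,A(\tau))\le6k\rho(\tau). \tag{3}$$

If $t_r\ge\tau$ and $r$ is not a $\tau$-outlier, it follows that

$$D_{s(r)}\le d(z,r)+d(r,s(r))\le 2d(z,r)+6k\rho(\tau)\le 2D_{o(r)}+7k\rho(\tau). \tag{4}$$

*Step 3: filling a distant region requires an inflow.* Let $\varepsilon=\eta/(2k)$ and $\Lambda=12k/\varepsilon=2400k^3$. Sort the lots of $S$ by $D_x$, and cut between consecutive values $D<D'$ whenever $D'>(1+\varepsilon)D$. Call the pieces *shells*. For a shell $C$, put $d_C=\min_{x\in C}D_x$. Then $D_x\le(1+\varepsilon)^kd_C\le(1+\eta)d_C$ for $x\in C$, and

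$$|D_x-D_y|\ge\tfrac\varepsilon2\max\{D_x,D_y\}\qquad\text{for $x,y$ in different shells.} \tag{5}$$

Let $E_x$ be the largest $\tau\in[\tau_0,1]$ with $d(x,A(\tau))>\varepsilon D_x/4$, and let $E_x=0$ if there is none. A request $r$ is *displaced* if $\tau_0\le t_r<E_{o(r)}$. If $t_r\ge\tau_0$ and $r$ is not displaced, it finds a free server within $\varepsilon D_{o(r)}/4$ of $o(r)$. In that case

$$d(o(r),s(r))\le2\omega(r)+\varepsilon D_{o(r)}/4. \tag{6}$$

We say that $r$ *feeds* $C$ if $r$ is displaced, $s(r)\in C$, and $(1-\eta)d_C\le2D_{o(r)}$. For $\tau\in(0,1]$, let $I_C(\tau)$ be the number of requests with $t_r\ge\tau$ that feed $C$.

Call $C$ *far at time $\tau$* if $d_C\ge\Lambda\rho(\tau)$. A shell that is far at time $\tau$ has the following properties.

- **(a)** $C$ is a union of small $\tau$-clusters. Indeed, by (5) its distance to the other lots is at least $6k\rho(\tau)$, and by Step 2 it avoids any cluster that is not small.
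- **(b)** If $x\in C$ and $E_x\ge\tau$, then all lots in the $\tau$-cluster of $x$ are full at time $\tau$. This holds because $3k\rho(\tau)\le\varepsilon D_x/4$.
- **(c)** Let $t_r\ge\tau$ and $s(r)\in C$, where $r$ is not a $\tau$-outlier. If $r$ is displaced, then it feeds $C$, by (4) and $7k\rho(\tau)\le\eta d_C$. If it is not displaced, then $o(r)\in C$. Otherwise (5) and (6) would give $\varepsilon d_C/4\le2\rho(\tau)$, whereas $\varepsilon\Lambda/4=3k$.

The number of displaced requests of $R(C)$ served by time $\tau$ is

$$N_C=\sum_{x\in C:\,E_x\ge\tau}\bigl(u_x(E_x)-u_x(\tau)\bigr).$$

By (c), at most $h(\tau)+I_C(\tau)+\bigl(c|C|-u_C(\tau)-N_C\bigr)$ servers of $C$ are in use at time $\tau$. Hence

$$f_C(\tau)\ge u_C(\tau)+N_C-I_C(\tau)-h(\tau).$$

Let $U$ be the union of the $\tau$-clusters in $C$ that have no free server at time $\tau$. By (a) and (2), $f_C(\tau)\le u_{C\setminus U}(\tau)+h(\tau)$. Combining the two bounds with (1), we obtain

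$$u_U(\tau)+N_C\le I_C(\tau)+\eta c\tau. \tag{7}$$

By (b), the left side is at least $\sum_{x\in C:\,E_x\ge\tau}u_x(E_x)$. If this sum is nonempty, then $\tau\le\sum_{x\in C:\,E_x\ge\tau}E_x$. So in all cases regularity gives

$$(1-2\eta)\,c\sum_{x\in C:\,E_x\ge\tau}E_x\le I_C(\tau). \tag{8}$$

*Step 4: a contraction.* Put $\theta=1/\ln2$ and $p=e(1+1/k)$, so that $2^\theta=\beta\theta=e$. Define

$$W_x=D_x^\theta E_x^p,\qquad W=\sum_{x\in S}W_x.$$

Call $x$ *remote* if $E_x\ge\tau_0$ and the shell of $x$ is far at time $E_x$.

Let $C$ be a shell that contains remote lots, and let $\tau_C$ be the least $E_x$ among them. The shell is far at all times in $[\tau_C,1]$. If we restrict the sum in (8) to remote lots, the inequality holds for every $\tau\in(0,1]$: as $\tau$ falls below $\tau_C$, the left side stays constant and the right side does not decrease. Multiplying by $(p-1)\tau^{p-2}$ and integrating over $(0,1)$ gives

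$$(1-2\eta)\,c\sum_{x\in C\text{ remote}}E_x^p\le\sum_{r\text{ feeds }C}t_r^{\,p-1}.$$

If $x\in C$ and $r$ feeds $C$, then $D_x\le2\frac{1+\eta}{1-\eta}D_{o(r)}$. Each request feeds at most one shell, so

$$(1-2\eta)\,c\sum_{x\text{ remote}}W_x\le e\Bigl(\frac{1+\eta}{1-\eta}\Bigr)^{\theta}\sum_{r\text{ displaced}}D_{o(r)}^\theta\,t_r^{\,p-1}. \tag{9}$$

Let $E_x\ge\tau_0$ and $0<\tau\le E_x$. By regularity, at most $c(E_x-\tau)+2\eta cE_x$ displaced requests $r$ have $o(r)=x$ and $t_r\ge\tau$. The same integration therefore yields

$$\sum_{r\text{ displaced},\ o(r)=x}t_r^{\,p-1}\le c\,E_x^p\Bigl(\frac1p+2\eta\Bigr).$$

Since $\eta\le1/200$, we have $\bigl(\frac{1+\eta}{1-\eta}\bigr)^\theta/(1-2\eta)\le1+6\eta$. Also $e/p\le1-\frac2{3k}$. Thus (9) implies

$$\sum_{x\text{ remote}}W_x\le(1+6\eta)\Bigl(1-\frac2{3k}+6\eta\Bigr)W\le\Bigl(1-\frac1{2k}\Bigr)W.$$

If $x$ is not remote, then either $E_x=0$ or $D_x\le2\Lambda\rho(1)E_x^{-\beta}$. In both cases $W_x\le(2\Lambda\rho(1))^\theta$, because $p\ge\beta\theta$. It follows that $W\le2k^2(2\Lambda\rho(1))^\theta$.

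Now $p/\theta=\beta+\beta/k$, and $E_x\ge\tau_0$ implies $E_x^{-\beta/k}\le c^{\beta/k}\le4^\beta\le16$. With $\Gamma=64k^2\Lambda$, we conclude that

$$D_x\le\Gamma\rho(E_x)\qquad\text{whenever }E_x\ge\tau_0. \tag{10}$$

*Step 5: conclusion.* Fix $x\in S$ and $\tau$. If $D_x\le5\Gamma\rho(\tau)$, then (3) gives $d(x,A(\tau))\le(5\Gamma+6k)\rho(\tau)\le K\rho(\tau)$.

Otherwise the shell $C$ of $x$ has $d_C>4\Gamma\rho(\tau)$, so it is far at time $\tau$. By (10), every displaced request with $t_r\ge\tau$ has $D_{o(r)}\le\Gamma\rho(\tau)$, and so cannot feed $C$. Hence $I_C(\tau)=0$, and (7) gives $u_U(\tau)\le\eta c\tau$. By regularity, $U$ is empty. The cluster of $x$ therefore has a free server, and $d(x,A(\tau))\le3k\rho(\tau)\le K\rho(\tau)$. □

**Proof of Theorem 1.** Let $K'=K^{\lceil\log_2k\rceil+1}=k^{O(\log k)}$. Let $\mathcal R$ be the event that the stamps are regular, and let $P$ be the cost of greedy at time $\tau_0$. On $\mathcal R$, Lemma 3 shows that a request with $t_r\ge\tau_0$ pays at most $\omega(r)+K'\delta t_r^{-\beta}$. Hence

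$$\mathbb E[P\,\mathbf 1_{\mathcal R}]\le\mathsf{OPT}+kc\,K'\delta\int_{\tau_0}^1\tau^{-\beta}\,d\tau\le(1+2kK'c^\gamma)\,\mathsf{OPT}.$$

Condition on the requests served by time $\tau_0$ and on their stamps. This determines $P$ and $\mathbf 1_{\mathcal R}$, and the waiting requests still arrive in uniformly random order. On $\mathcal R$ there are at most $2\cdot10^7k^4$ of them. By [6] and Lemma 1(i), their expected cost is at most $2\cdot10^7k^4(\mathsf{OPT}+P)$.

Finally, by Lemmas 1(ii) and 2, the complement of $\mathcal R$ contributes at most $\mathsf{OPT}$ to the expectation. Adding the three contributions proves the theorem. □

## 3. Lower bound for equal capacities

We now show that the exponent $\gamma$ is approached with logarithmically many lots.

**Theorem 2.** *For every $\zeta>0$ there are constants $b$ and $c_0$ with the following property. For all $c\ge c_0$ and $k\ge b\ln c$, there is an instance with $k$ lots of capacity $c$ at distinct points, $kc$ requests and $\mathsf{OPT}>0$, on which greedy pays at least $c^{\gamma-\zeta}\,\mathsf{OPT}$ with probability at least $1-1/c$.*

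**Proof.** We first allow several lots at one point, and separate them at the end. Fix $\alpha\in(0,1)$, to be chosen small in terms of $\zeta$. Let $w=\lceil1/\alpha\rceil$, and choose an integer $B\ge2$ with $(1+\alpha)^{B-1}\ge w\sqrt B$. Put

$$N=\Bigl\lceil\frac{(1+\alpha)Bw}e\Bigr\rceil+B,\qquad M=w^B,\qquad q=\Bigl(1+\frac{1+\alpha}w\Bigr)^{-1}.$$

These constants depend only on $\alpha$. Using $(B-1)!\le\sqrt B\,(B/e)^{B-1}$, we get

$$\binom{N-1}{B-1}\ge\frac{(N-B)^{B-1}}{(B-1)!}\ge\frac{((1+\alpha)w)^{B-1}}{\sqrt B}\ge M. \tag{11}$$

*The sites.* A site $v$ has a level, a column $j(v)$ and an integer weight $m(v)$. For an integer $J\ge1$ chosen below, we create the following sites.

- For $0\le g\le J$, there is an *anchor* $v_g$ at level $gB$ and column $gN$, with weight $M$.
- For $0\le g<J$, $1\le i\le B-1$ and $i\le s\le N-1$, there is a site at level $gB+i$ and column $gN+s$, with weight $w^{B-i}\binom{s-1}{i-1}$.

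The *parents* of $v$ are the sites of the preceding level that have a smaller column. Children and ancestors are defined accordingly. Every site $v\ne v_0$ satisfies

$$\sum_{y\text{ parent of }v}m(y)\ge w\,m(v). \tag{12}$$

For $i=1$, the only parent is an anchor and equality holds. For $2\le i\le B-1$, equality follows from $\sum_{s'=i-1}^{s-1}\binom{s'-1}{i-2}=\binom{s-1}{i-1}$. For an anchor, the left side is $w\binom{N-1}{B-1}$, and (11) applies. The weights return to $M$ every $B$ levels, so their sum $k_0$ is $O_\alpha(J)$.

*The instance.* Join a site of level $\ell$ to each of its children $v$ by an edge of length

$$2^\ell+2-q^{j(v)}\in(2^\ell+1,\,2^\ell+2).$$

Attach one more vertex, the *reserve*, to $v_0$ by an edge of length $3$, and take the shortest-path metric. Each site $v$ holds $c\,m(v)$ requests, and each site $v\ne v_0$ holds $m(v)$ lots. The reserve holds $M$ lots. There are $k_0$ lots and $k_0c$ requests in total. Sending the requests at $v_0$ to the reserve shows that $0<\mathsf{OPT}\le3cM$.

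Let $y$ be a site of level $\ell$, and consider a path from $y$ to a vertex that is neither $y$ nor an ancestor of $y$. The path begins with $g\ge0$ steps to parents, and then steps to a child or to the reserve.

- If it steps to the reserve, then $g=\ell$ and its length is at least $(2^\ell-1)+3$.
- If it steps to a child and $g\ge1$, its length is at least $(2^{\ell-1}+\dots+2^{\ell-g})+2^{\ell-g}+(g+1)\ge2^\ell+2$.
- If it steps to a child and $g=0$, then either it is a single edge or its length exceeds $2^\ell+2$.

Consequently, once $y$ and its ancestors are full, a request at $y$ goes to the non-full child of smallest column, if there is one. Every other free server is at distance at least $2^\ell+2$. Here $v_0$ counts as full from the start.

*The sites fill on schedule.* For a site $v\ne v_0$ with column $j$, let $\mu_v=c\,m(v)q^j$. Let $Z_v$ be the number of requests at $v$ with stamp below $q^j$. Let $Y_v$ be the number of requests at parents of $v$ with stamp in $[q^j,q^{j-1})$. Both variables are binomial. We have $\mathbb EZ_v=\mu_v$, and (12) gives

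$$\mathbb EY_v\ge c\,w\,m(v)\,(q^{j-1}-q^j)=(1+\alpha)\mu_v .$$

By the Chernoff bound, the inequalities

$$\mu_v/2\le Z_v\le(1+\alpha/2)\mu_v\le Y_v \tag{13}$$

hold with probability at least $1-3\exp(-\alpha^2\mu_v/16)$.

Assume that (13) holds for all $v\neq v_0$. We show by induction on $j$ that every site of column $j$ is full at time $q^j$. This is true for $j=0$. Suppose that a site $v$ of column $j\ge1$ is not full at time $q^j$. Then it has received all $c\,m(v)-Z_v$ of its own requests served so far.

Each request counted by $Y_v$ arrived when all sites of smaller column than $v$ were full. These sites include the request's own site, all ancestors of that site, and all children that the request prefers to $v$. So the request went to $v$. Thus $v$ has received at least $c\,m(v)-Z_v+Y_v\ge c\,m(v)$ requests, a contradiction.

At time $q^{JN}$, the last anchor $v_J$ and its ancestors are full. It has no children, and at least $cMq^{JN}/2$ of its requests are waiting. Each of them pays at least $2^{JB}$. The cost of greedy is therefore at least

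$$\tfrac16\,2^{JB}q^{JN}\,\mathsf{OPT}. \tag{14}$$

*Choice of parameters.* Let $\sigma=(1+\alpha)\bigl((1+\alpha)/e+2\alpha\bigr)$. Then $N\ln(1/q)\le N(1+\alpha)/w\le B\sigma$. Choose

$$J=\Bigl\lfloor\frac{(1-\alpha)\ln c}{B\sigma}\Bigr\rfloor .$$

Then $k_0=O_\alpha(\log c)$ and $q^{JN}\ge c^{\alpha-1}$, so $\mu_v\ge c^\alpha$ for all $v\ne v_0$. For large $c$, all inequalities (13) hold with probability at least $1-3k_0\exp(-\alpha^2c^\alpha/16)\ge1-1/c$. The factor in (14) is at least

$$\frac{2^{-B}}6\;c^{(1-\alpha)\left(\frac{\ln2}\sigma-1\right)}.$$

As $\alpha\to0$, we have $\sigma\to1/e$, and the exponent tends to $e\ln2-1=\gamma$. Choose $\alpha$ so that the exponent exceeds $\gamma-\zeta/2$. For large $c$, the remaining factor $c^{\zeta/2}$ absorbs all constants.

To separate the lots, attach to each vertex one leaf per lot, by an edge of length $1/2$. Move each lot to its leaf, together with $c$ of the vertex's requests if it has any. Move the requests at $v_0$ to one further such leaf. All distances between requests and lots of different original vertices increase by exactly $1$, and a request still prefers the lots of its own site. The argument is unchanged, with $\mathsf{OPT}\le4cM$.

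Finally, if $k>k_0$, add $k-k_0$ lots at distinct, sufficiently distant points, each with $c$ requests at its own location. They affect neither the optimum nor the cost of greedy. □
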